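\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\scalar}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\esep}{e^{\rm sep}}
\newcommand{\eder}{e^{\rm der}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

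\title{Monte Carlo methods for $L^2$-approximation\\ without joint measurability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The general lower bound for Monte Carlo $L^2$-approximation in Hilbert spaces
concerns algorithms that are jointly measurable in the input and the random element.
We show that it fails for algorithms that are measurable in each variable separately,
if any probability space is allowed.
For every sequence of singular values, there is then a space in which one
random function value suffices for exact recovery.
For Sobolev spaces of integer mixed smoothness on the torus,
we determine the minimal error up to a factor~4:
a function value is worth as much as all the derivatives in the norm at that point.
The order of convergence in fixed dimension survives without any measurability,
but the error drops to at most $n^{-1/2}$ in every dimension.
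If the probability space is the unit interval with the Lebesgue measure,
the validity of the general lower bound for separately measurable algorithms
is independent of ZFC.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ from the unit ball $F_\circ$ of a Hilbert space $F$
is to be recovered in $L^2(D,\mathcal A,\mu)$ from $n$ of its values.
The nodes may be random and may depend on the values seen so far.
A Monte Carlo method is thus a map $(f,\omega)\mapsto A^\omega(f)$ of two variables,
and we judge it by
\begin{equation}
\label{eq:error}
 e^{\rm ran}(A)=\sup_{f\in F_\circ}\left(\IE_\omega\norm{f-A^\omega(f)}_2^2\right)^{1/2}.
\end{equation}
This expression only contains integrals over $\omega$, for one input at a time.
Nevertheless, it is customary to require that the method is measurable in both variables jointly.
Let $e(n)$ be the minimal error of such methods
and let $\sigma(n)$ be the $n$-th singular value of the compact embedding $F\hookrightarrow L^2$.

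The numbers $e(n)$ are well understood.
A theorem of Novak \cite{novak} from 1992 says that
\begin{equation}
\label{eq:novak}
 e(n)\geq \frac{\sigma(2n)}{\sqrt2},
\end{equation}
even if arbitrary linear functionals may be evaluated.
Wasilkowski and Wo\'zniakowski \cite{ww} came close to this bound with function values.
Krieg \cite{krieg} refined their method.
If $\sigma(2n)\geq 2^{-s}\sigma(n)$ for all $n$,
his multilevel algorithm is optimal for every $n$, up to a factor that only depends on $s$.
For Sobolev spaces of mixed smoothness $r$ in $d$ variables,
this gave the order $n^{-r}\ln^{r(d-1)}n$ as well as
bounds for the preasymptotic range, where $n$ is small in terms of $d$.
Later, Cohen and Dolbeault \cite{cd} proved $e(Cn)\leq C\sigma(n)$ for a universal constant $C$,
and Chkifa and Dolbeault \cite{chd} reduced the oversampling.

All these algorithms owe their optimality to \eqref{eq:novak}.
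Its proof averages the error over a continuous distribution of inputs
and applies Fubini's theorem, which is why joint measurability is assumed.
We ask:
\begin{itemize}
 \item Does \eqref{eq:novak} remain true if the algorithm is only measurable
 in $f$ for each $\omega$ and in $\omega$ for each $f$?
 \item If not, how much can be gained for the Sobolev spaces of \cite{krieg}?
\end{itemize}

The role of the assumption has been discussed before.
Kunsch \cite[Section~1.4]{kunsch} considers it justified
as long as no meaningful nonmeasurable algorithm is found to do better.
The recent survey of Krieg and Ullrich \cite[Section~7]{ku}
distinguishes the minimal errors with and without measurability
and gives the lower bound for the former.
Hinrichs, Novak and Wo\'zniakowski \cite{hnw} relax a different assumption,
the continuity of the functionals.
No measurability is needed if the distribution of inputs
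in Bakhvalov's technique \cite{bakhvalov} has finite support,
see Heinrich \cite{h23}.
Random signs on disjoint bumps are of this kind
and give the right order for isotropic Sobolev spaces, see \cite{h08}.
I am not aware of such a proof for the order $n^{-r}\ln^{r(d-1)}n$,
or of an earlier counterexample to \eqref{eq:novak} without joint measurability.

Let $\esep(n)$ be the minimal error of separately measurable algorithms with $n$ function values.
Let $e^*(n)$ be the minimal error if nothing is required to be measurable
and \eqref{eq:error} is read as an upper integral.
In both cases the probability space is arbitrary.
Precise definitions are in Section~\ref{sec:setting}.
In particular, we assume that point evaluations are continuous on $F$, and we have
\[
 e^*(n)\leq \esep(n)\leq e(n).
\]
The answer to the first question is negative.

\begin{thm}
\label{thm:one}
 Assume that there is a probability measure on $D$ for which the zero set
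 of every nonzero $f\in F$ is a null set. Then
 \[
  \esep(1)=0.
 \]
 Every nonincreasing null sequence of positive numbers is the sequence
 of singular values of such a space.
 If continuous linear functionals are allowed instead of function values,
 then one of them suffices for a separately measurable algorithm with error zero
 on every space $F$.
\end{thm}

Sobolev functions may vanish on large sets,
and here the answer is more interesting.
Let $r\in\IN$ and let $F=H^r_{\rm mix}$ be normed by the derivatives
$D^\alpha f$ with $\norm{\alpha}_\infty\leq r$.
We compare with ordinary linear methods that may evaluate all these derivatives,
that is,
\begin{equation}
\label{eq:der}
 Bf=\sum_{i=1}^n\ \sum_{\norm{\alpha}_\infty\leq r} D^\alpha f(X_i)\, g_{i,\alpha}.
\end{equation}
Each node $X_i$ is uniformly distributed, the $g_{i,\alpha}$ are random elements of $L^2$,
and their joint distribution is otherwise arbitrary.
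Let $\eder(n)$ be the minimal error of such methods.
Our main result holds with the same constant for all parameters.

\begin{thm}
\label{thm:der}
 Let $F=H^r_{\rm mix}(\IT^d)$. For all $r,d,n\in\IN$, we have
 \[
  \tfrac14\,\eder(n)\ \leq\ e^*(n)\ \leq\ \esep(n)\ \leq\ \eder(n).
 \]
\end{thm}

So giving up joint measurability provides the derivatives at the nodes for free,
and giving up all measurability provides essentially nothing more.
The next two theorems turn this into explicit bounds.

\begin{thm}
\label{thm:lower}
 Let $r,d\in\IN$ and let $F$ be one of the spaces
 $H^r_{\rm mix}(\IT^d)$, $H^r_{\rm mix}([0,1]^d)$ and $H^r(\IT^d)$.
 Let $q$ be the number of derivatives in its norm,
 that is, $q=(r+1)^d$ in the mixed and $q=\binom{d+r}{r}$ in the isotropic case.
 Then
 \[
  e^*(n)\geq \frac{\sigma(2qn)}{\sqrt 2}\qquad\text{for all}\quad n\in\IN.
 \]
\end{thm}

Hence the orders of convergence found in \cite{krieg} for these spaces
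cannot be improved by any Monte Carlo method, measurable or not.
The preasymptotic behavior, however, can.

\begin{thm}
\label{thm:high}
 Let $r\in\IN$ and let $F$ be $H^r_{\rm mix}(\IT^d)$ or $H^r_{\rm mix}([0,1]^d)$.
 There are positive constants $c_r$ and $C_r$, depending only on $r$, such that
 \begin{align*}
  \esep(n)&\leq n^{-1/2} &&\text{for all } n,d\in\IN,\\
  \esep(n)&\leq C_r\, n^{-1/2-4(r-1)/5} &&\text{for all } n,d\in\IN \text{ on the torus},\\
  e^*(n)&\geq c_r\, n^{-1/2-(r-1)} &&\text{for all } n,d\in\IN \text{ with } d\geq 2n.
 \end{align*}
\end{thm}

For $r=1$ and $d\geq 2n$, the minimal error without joint measurability is therefore
of the exact order $n^{-1/2}$, while $e(n)>1/9$.
For $r\geq2$, a gap between the exponents remains.

The algorithms behind these results are not meant for computation.
They are built in Section~\ref{sec:method}, within the usual axioms of set theory (ZFC)
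but on a very large probability space.
The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:converse}.
Their common tool is a lemma that replaces a continuous distribution of inputs by a finite one.
In Section~\ref{sec:interval}, we restrict the probability space to the unit interval
and find that the first question can then not be decided in ZFC.

\section{The Setting}
\label{sec:setting}

Let $\IK\in\{\IR,\IC\}$ and $L^2=L^2(D,\mathcal A,\mu)$.
Throughout, $F$ is a separable Hilbert space of measurable functions $D\to\IK$
with continuous point evaluations, and the embedding $T:F\to L^2$ is injective and compact.
We put $\sigma(n)=0$ for $n>\dim F$.

A \emph{deterministic algorithm} with $n$ functionals is given by arbitrary maps
$L_i:\IK^{i-1}\to F'$ and $\varphi:\IK^n\to L^2$. It computes
\[
 y_i=L_i(y_1,\dots,y_{i-1})(f)\quad\text{for } i=1,\dots,n
 \qquad\text{and}\qquad A(f)=\varphi(y_1,\dots,y_n).
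\]
It \emph{uses function values} if all the functionals are point evaluations.
Algorithms that stop early are included, since evaluations may be repeated.
A \emph{randomized algorithm} is a family $(A^\omega)$ of deterministic algorithms with $n$ functionals,
indexed by a probability space $(\Omega,\mathcal F,\IP)$. We call it
\begin{itemize}
 \item \emph{jointly measurable}, if $L_i^\omega(y)$ and $\varphi^\omega(y)$ are measurable
 functions of the pair $(\omega,y)$;
 \item \emph{separately measurable}, if $L_i^\omega$ and $\varphi^\omega$ are Borel maps
 for each $\omega$, and the functionals and the output for each fixed input $f\in F$
 are measurable functions of $\omega$.
\end{itemize}
In the first case, $(f,\omega)\mapsto A^\omega(f)$ is measurable on $F\times\Omega$.
In the second case, all its sections are measurable.
For a general family, we replace the expectation in \eqref{eq:error} by the upper integral,
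the infimum of the expectations of all measurable majorants.
The numbers $e(n)$, $\esep(n)$ and $e^*(n)$ are the infima of the error
over the jointly measurable, the separately measurable and all randomized algorithms
with $n$ function values, respectively.

The upper integral is monotone and subadditive.
Bakhvalov's technique thus takes the following form.
If $\pi$ is a probability measure with finite support in $F_\circ$, then
\begin{equation}
\label{eq:bakhvalov}
 e^*(n)^2\geq\inf_A\int\norm{f-A(f)}_2^2\dd\pi(f),
\end{equation}
where $A$ runs through the deterministic algorithms with $n$ function values.

Our Sobolev spaces are those of \cite{krieg}.
They consist of complex valued functions, and $\mu$ is the Lebesgue measure.
The spaces $H^r_{\rm mix}([0,1]^d)$ and $H^r_{\rm mix}(\IT^d)$ with $\IT=\IR/\IZ$ have the norm
\[
 \norm{f}_{(r)}^2=\sum_{\norm{\alpha}_\infty\leq r}\norm{D^\alpha f}_2^2.
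\]
The second space is a subspace of the first, and their elements are continuous.
We fix a Borel representative of each weak derivative.
For $u\subset\{1,\dots,d\}$, the symbol $D^u$ means one derivative in each variable $x_j$ with $j\in u$.
We write $e_k(x)=\exp(2\pi{\rm i}\,k\cdot x)$ for $k\in\IZ^d$.

In the norm of $H^r(\IT^d)$, the sum is over $\norm{\alpha}_1\leq r$,
and the period may be arbitrary.
This space only occurs in lower bounds.
They are proved with continuous inputs and therefore also make sense for $r\leq d/2$.

The Hilbert--Schmidt norm is denoted by $\norm{\cdot}_\HS$.
If a complex space is regarded as a real one,
all dimensions and all squared Hilbert--Schmidt norms are doubled.
Only ratios of such quantities will matter.

\section{A Method for Decoding Function Values}
\label{sec:method}

Let $(\Omega_0,\mathcal F_0,\IP_0)$ be a probability space.
For $t\in\Omega_0$, let $N^t:F\to\IK^n$ consist of $n$ continuous linear functionals
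that depend measurably on $t$.
Let $B^t:F\to L^2$ be maps such that $t\mapsto B^tf$ is measurable for each $f$.
We want to compute $B^tf$ from the data $N^tf$ and only assume that
\begin{equation}
\label{eq:pair}
 \IP_0\left(N^tf=N^tg\ \text{ and }\ B^tf\neq B^tg\right)=0
 \qquad\text{for all}\quad f,g\in F.
\end{equation}
The null set may depend on $f$ and $g$,
so there need not be a single $t$ for which $B^t$ is a function of $N^t$.

\begin{alg}
 Let $\Omega$ be the set of all pairs $\omega=(t,C)$,
 where $t\in\Omega_0$ and $C\subset F$ is a countable set such that
 $N^tf=N^tg$ implies $B^tf=B^tg$ for $f,g\in C$.
 We set $A^\omega=\varphi^\omega\circ N^t$, where
 \[
  \varphi^\omega(y)=\begin{cases}
   B^tg, &\text{if } y=N^tg \text{ for some } g\in C,\\
   0, &\text{otherwise.}
  \end{cases}
 \]
\end{alg}

The algorithm looks up the data in a countable table.
We now choose the table at random in such a way that
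any given function is almost surely contained in it.
The argument resembles Doob's transfer of a measure to a set of outer measure one \cite{doob}.

\begin{lemma}
\label{lem:decode}
 If \eqref{eq:pair} holds, then $\Omega$ can be made a probability space
 such that $A$ is separately measurable, the component $t$ has distribution $\IP_0$,
 and $A^\omega(f)=B^tf$ holds almost surely for each $f\in F$.
\end{lemma}

\begin{proof}
 For countable $C_0\subset F$, let $\Omega(C_0)$ be the set of all $(t,C)\in\Omega$ with $C\supset C_0$.
 We say that $E\subset\Omega$ is represented by $E_0\in\mathcal F_0$ on $C_0$ if
 \[
  E\cap\Omega(C_0)=\{(t,C)\in\Omega(C_0)\mid t\in E_0\}.
 \]
 Let $\mathcal F$ be the family of all sets with such a representation, and put $\IP(E)=\IP_0(E_0)$.
 A representation stays valid if $C_0$ is enlarged.
 Countably many members of $\mathcal F$ can hence be represented on a common set $C_0$,
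 and it follows that $\mathcal F$ is a $\sigma$-algebra.

 By \eqref{eq:pair}, we have $(t,C_0)\in\Omega$ for almost all $t$.
 For these $t$, the relations $t\in E_0$ and $(t,C_0)\in E$ are equivalent.
 Therefore two representatives of one set differ by a null set,
 and representatives of disjoint sets intersect in a null set.
 Thus $\IP$ is well defined and a probability measure.
 The choice $C_0=\emptyset$ shows that $t$ has distribution $\IP_0$.

 The set $\Omega(\{f\})$ is represented by $\Omega_0$ and so has probability one.
 On this set, we have $A^\omega(f)=B^tf$.
 In particular, for any Borel set $U\subset L^2$,
 the set $\{A^\omega(f)\in U\}$ is represented by $\{B^tf\in U\}$ on $\{f\}$.
 Finally, each $\varphi^\omega$ vanishes outside a countable set and is a Borel map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
 Let $t\in D$ have the given distribution and put $N^tf=f(t)$ and $B^tf=f$.
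 Then \eqref{eq:pair} holds and Lemma~\ref{lem:decode} yields $\esep(1)=0$.

 Now let a sequence $\sigma$ be given.
 Let $D$ be the open unit disc with the normalized area measure.
 For $j\in\IN$, the functions $b_j(z)=\sqrt{2j+2}\,\operatorname{Re}z^j$ are orthonormal in $L^2$.
 The space $F$ with the orthonormal basis $(\sigma(j)b_j)_{j\in\IN}$ has the singular values $\sigma(j)$.
 Its expansions converge locally uniformly.
 Hence point evaluations are continuous and every $f\in F$ is harmonic.
 A nonzero harmonic function is real analytic and vanishes only on a null set.

 For the last statement, let $(f_j)$ be an orthonormal basis of an arbitrary space $F$,
 let $t$ be uniformly distributed in $(0,1)$, and put $N^tf=\sum_j t^j\scalar{f}{f_j}_F$.
 This functional is continuous.
 For $f\neq0$, the power series has at most countably many zeros in $(0,1)$.
 So \eqref{eq:pair} holds again with $B^tf=f$.
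\end{proof}

For Sobolev functions, a random value does not identify the function,
but it identifies its derivatives at the node.

\begin{lemma}
\label{lem:jets}
 For $H^r_{\rm mix}(\IT^d)$ and $H^r_{\rm mix}([0,1]^d)$, we have $\esep(n)\leq\eder(n)$.
\end{lemma}

\begin{proof}
 If $g$ and its weak derivative $\partial_jg$ are in $L^2$,
 then $\partial_jg=0$ almost everywhere on $\{g=0\}$.
 This is a standard fact: a suitable representative of $g$ is absolutely continuous
 on almost every line in direction $j$,
 and its derivative along the line vanishes at each nonisolated zero where it exists.
 By induction, all derivatives $D^\alpha f$ with $\norm{\alpha}_\infty\leq r$
 vanish almost everywhere on the zero set of $f\in F$.
 We apply this to the difference of two inputs.
 It follows that every method \eqref{eq:der} satisfies \eqref{eq:pair}
 with $Nf=(f(X_1),\dots,f(X_n))$, and Lemma~\ref{lem:decode} applies.
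\end{proof}

It remains to find good methods of the form \eqref{eq:der}.
For $g\in H^1_{\rm mix}([0,1]^d)$ and $x,y\in[0,1]^d$, let
\[
 W_xg(y)=\sum_{u\subset\{1,\dots,d\}}D^ug(x)\prod_{j\in u}\left(x_j-\one_{\{y_j<x_j\}}\right).
\]
As a function of $y_j$, each factor has mean zero and squared norm $x_j(1-x_j)\leq1$.
The summands are thus orthogonal and $\norm{W_xg}_2^2\leq\sum_u\abs{D^ug(x)}^2$.
Moreover, we have the classical identity $\int W_xg\dd x=g$.
It follows from integration by parts for $d=1$, extends to tensor products,
and then to all $g$ by continuity.
For independent and uniformly distributed nodes, we conclude that
\begin{equation}
\label{eq:mc}
 \IE\,\Big\Vert g-\frac1n\sum_{i=1}^nW_{X_i}g\Big\Vert_2^2\leq\frac{\norm{g}_{(1)}^2}{n}.
\end{equation}

To profit from higher smoothness on the torus,
we first reduce the norm on the right hand side.
We use the multilevel scheme of Krieg \cite[Section~3]{krieg} with one change:
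each Fourier coefficient is estimated from the derivative that matches the support of its frequency.
For $k\in\IZ^d$, let
\[
 u(k)=\{s\mid k_s\neq0\}\qquad\text{and}\qquad \kappa(k)=\prod_{s\in u(k)}2\pi{\rm i}k_s.
\]

\begin{alg}
 Let $p=4(r-1)/5$ and $\ell=\lceil2p+1\rceil$. For $j\in\IN$, put
 \[
  n_j=2^{j+\ell}\qquad\text{and}\qquad\Lambda_j=\{k\in\IZ^d\mid\abs{\kappa(k)}^{5/4}\leq2^j\}.
 \]
 Let all $X_i^{(j)}$ be independent and uniformly distributed on $\IT^d$, and let $J\in\IN_0$.
 \begin{itemize}
  \item Start with $f_0=0$. For $j=1,\dots,J$, compute
  \[
   f_j=f_{j-1}+\sum_{k\in\Lambda_j}\left[\frac{1}{n_j\,\kappa(k)}\sum_{i=1}^{n_j}
   \left(\overline{e_k}\,D^{u(k)}(f-f_{j-1})\right)\big(X_i^{(j)}\big)\right]e_k.
  \]
  \item Return $f_J+n_{J+1}^{-1}\sum_{i=1}^{n_{J+1}}W_{X_i^{(J+1)}}(f-f_J)$.
 \end{itemize}
 This method is of the form \eqref{eq:der} and has fewer than $2^{J+\ell+2}$ nodes.
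\end{alg}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:high}]
 By Lemma~\ref{lem:jets}, it suffices to bound $\eder(n)$.
 The first bound follows from \eqref{eq:mc}.

 For the second, let $f\in F_\circ$ and $a(k)=\norm{e_k}_{(1)}^2=\prod_s(1+4\pi^2k_s^2)$.
 By convexity, we have $\sum_{h\geq1}h^{-5/4}\leq1+\int_{3/2}^\infty x^{-5/4}\dd x<4.62$ and therefore
 \[
  \beta=\sum_{h\in\IZ\setminus\{0\}}\frac{1+(2\pi h)^{-2}}{\abs{2\pi h}^{5/4}}
  \leq\frac{2\cdot1.03\cdot4.62}{9.9}<1.
 \]
 Since $1\leq2^j\abs{\kappa(k)}^{-5/4}$ on $\Lambda_j$, every set $u$ satisfies
 \begin{equation}
 \label{eq:count}
  \sum_{k\in\Lambda_j,\ u(k)=u}\frac{a(k)}{\abs{\kappa(k)}^2}\leq2^j\beta^{\abs u}\leq2^j.
 \end{equation}
 Given the nodes of the earlier levels, the square bracket in the algorithm
 is an unbiased estimator of the $k$-th Fourier coefficient of $f-f_{j-1}$.
 Its variance is at most $n_j^{-1}\abs{\kappa(k)}^{-2}\Vert D^{u(k)}(f-f_{j-1})\Vert_2^2$.
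 Outside $\Lambda_j$, the coefficients of $f-f_j$ are those of $f$, and there we have
 $\norm{e_k}_{(r)}^2\geq a(k)\abs{\kappa(k)}^{2(r-1)}\geq 2^{2pj}a(k)$.
 With \eqref{eq:count}, the numbers $\varepsilon_j=\IE\norm{f-f_j}_{(1)}^2$ thus satisfy
 \[
  \varepsilon_j\leq2^{-\ell}\varepsilon_{j-1}+2^{-2pj}.
 \]
 As $\varepsilon_0\leq1$ and $2^{2p-\ell}\leq1/2$, induction gives $\varepsilon_j\leq2\cdot2^{-2pj}$.
 By \eqref{eq:mc}, the mean square error of the output is at most $2^{-\ell}\,2^{-(2p+1)J}$.
 For $n\geq2^{\ell+2}$, we take the largest $J$ with $2^{J+\ell+2}\leq n$.
 Smaller $n$ are covered by the first bound.
\end{proof}

\begin{ex}[Mixed smoothness in high dimension]
\label{ex:high}
 Let $F$ be as in Theorem~\ref{thm:high} and $\gamma=(\sum_{a=0}^r(2\pi)^{2a})^{-1/2}$.
 The frequencies in $\{-1,0,1\}^d$ with $s$ nonzero entries show that
 at least $2^s\binom ds$ singular values are greater than or equal to $\gamma^s$.
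 By \eqref{eq:novak}, a jointly measurable algorithm with an error below $\gamma^s/\sqrt2$
 needs more than $2^{s-1}\binom ds$ linear functionals.
 Since $s$ is arbitrary, the cost of an error $\varepsilon$
 is not bounded by any polynomial in $d$ and $1/\varepsilon$.
 A separately measurable algorithm needs at most $\lceil\varepsilon^{-2}\rceil$ function values in any dimension.
 The problem thus changes from not polynomially tractable to strongly polynomially tractable.
 For $r=1$, we have $\gamma/\sqrt2>1/9$ and hence
 \[
  \esep(n)\leq\frac19<\frac{\sigma(2n)}{\sqrt2}\qquad\text{for}\quad81\leq n\leq d.
 \]
\end{ex}

\begin{rem}[Countable sets of inputs]
 These results also say something about ordinary algorithms.
 Fix a sequence $g_1,g_2,\dots$ in $F$ and return $B^tg_j$ for the first $g_j$ that matches the data,
 or zero if there is none.
 This algorithm is jointly measurable.
 By \eqref{eq:pair}, it almost surely agrees with $B$ on the whole sequence.
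 Consequently, no distribution of inputs with countable support can prove \eqref{eq:novak}
 in the situations of Theorem~\ref{thm:one} and Example~\ref{ex:high} where $\esep(n)$ violates it.
\end{rem}

\section{A Lower Bound without Measurability}
\label{sec:lower}

The decoder works because there are infinitely many essentially different measurements to choose from.
We now show that finitely many do not permit this.

Let $V$ be a real Euclidean space of finite dimension
and let $S$ be a linear map from $V$ to a Hilbert space $H$.
Let $\mathcal K$ be a finite nonempty family of nonzero subspaces of $V$.
A \emph{flat} is a translate of a member of $\mathcal K$.
We call a map $A:V\to H$ \emph{blind} if $V$ can be partitioned into flats
on each of which $A$ is constant.
Neither $A$ nor the partition has to be measurable.
Integrals over affine subspaces refer to their Lebesgue measure.

\begin{lemma}
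\label{lem:finite}
 Let $\rho\geq0$ and $\psi$ be continuous functions on $V$ with compact support such that
 \begin{equation}
 \label{eq:flat}
  \int_L\rho(v)\norm{Sv-y}^2\dd v\geq\int_L\psi(v)\dd v
 \end{equation}
 for all flats $L$ and all $y\in H$.
 If $\theta\int_V\rho<\int_V\psi$,
 then there is a probability measure $\pi$ with finite support in $\{\rho>0\}$ such that
 \[
  \int\norm{Sv-A(v)}^2\dd\pi(v)\geq\theta\qquad\text{for all blind maps } A.
 \]
\end{lemma}

We cannot integrate \eqref{eq:flat} over the flats of a nonmeasurable partition.
Instead, we sum over a finite set that is almost invariant under
short translations along all members of $\mathcal K$.
Such sets go back to F{\o}lner \cite{folner}.

\begin{proof}
 Let $U_0$ be a closed ball around the origin that contains both supports,
 and let $U$ be the concentric ball whose radius is larger by one.
 We may assume that $A$ takes values in the compact convex set $S(U_0)$.
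 Indeed, the metric projection onto this set preserves blindness
 and does not increase the error on $U_0$.
 Choose $\varepsilon>0$ such that $\chi=\psi-\varepsilon\one_U$ still satisfies $\int\chi>\theta\int\rho$.

 \emph{Step 1: From flats to lattices.}
 The functions $g_y(v)=\rho(v)\norm{Sv-y}^2-\psi(v)$ with $y\in S(U_0)$
 are uniformly equicontinuous and vanish outside $U_0$.
 Choose $\delta\in(0,1]$ such that they vary by at most $\varepsilon$ over distances up to $\delta$.
 In each $K\in\mathcal K$, fix a cubic lattice $\Gamma_K$
 whose fundamental cube $Q_K\ni0$ has diameter at most $\delta$.
 For any $v\in V$, the mean of $g_y$ over $v+Q_K$ is at most $g_y(v)+\varepsilon\one_U(v)$.
 If $v$ runs through a coset $Z$ of $\Gamma_K$, these cubes tile a flat.
 So \eqref{eq:flat} yields
 \begin{equation}
 \label{eq:coset}
  \sum_{v\in Z}\rho(v)\norm{Sv-y}^2\geq\sum_{v\in Z}\chi(v)
  \qquad\text{for all}\quad y\in S(U_0).
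 \end{equation}

 \emph{Step 2: Summation over a finite set.}
 Let $E$ be the set of all vectors in $\bigcup_K\Gamma_K$
 whose length is at most the diameter of $U$.
 It is finite, so the group generated by $E$ is isomorphic to some $\IZ^s$.
 Let $\eta>0$. A large cube in $\IZ^s$ gives a finite nonempty set $G\subset V$ such that
 \[
  G'=\{v\in G\mid v+E\not\subset G\}\qquad\text{satisfies}\qquad\abs{G'}\leq\eta\abs G.
 \]
 For $t\in V$, we put
 \[
  R(t)=\sum_{v\in t+G}\chi(v)-\norm{\chi}_\infty\sum_{v\in t+G'}\one_U(v)
  \qquad\text{and}\qquad
  M(t)=\sum_{v\in t+G}\rho(v).
 \]
 We claim that every blind map $A$ and every $t\in V$ satisfy
 \begin{equation}
 \label{eq:claim}
  \sum_{v\in t+G}\rho(v)\norm{Sv-A(v)}^2\geq R(t).
 \end{equation}
 To see this, split each flat of the partition into cosets of its lattice.
 Call such a coset $Z$ complete if $Z\cap U\subset t+G$.
 Since $A$ is constant on $Z$, we may sum \eqref{eq:coset} over the complete cosets that meet $U$.
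 The left hand side of the result is at most that of \eqref{eq:claim}.
 The right hand side is the sum of $\chi$ over those points of $(t+G)\cap U$ that lie in a complete coset.
 Any two points of $Z\cap U$ differ by an element of $E$.
 Hence all the remaining points of $(t+G)\cap U$ belong to $t+G'$, and \eqref{eq:claim} follows.

 \emph{Step 3: Choice of the shift.}
 The functions $R$ and $M$ are integrable and do not depend on $A$. We have
 \[
  \int_V\big(R(t)-\theta M(t)\big)\dd t
  \geq\abs G\left(\int\chi-\theta\int\rho-\eta\norm{\chi}_\infty\operatorname{vol}(U)\right),
 \]
 which is positive if $\eta$ was chosen small enough.
 Fix $t$ with $R(t)>\theta M(t)$.
 Then $M(t)>0$, for otherwise \eqref{eq:claim} with $A=0$ would give $R(t)\leq0$.
 The measure with the masses $\rho(v)/M(t)$ at the points $v\in t+G$ has the desired property.
\end{proof}

Our first choice of $\rho$ is concentrated near the unit sphere.

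\begin{lemma}
\label{lem:radial}
 Let $m=\dim V$ and $0<\delta<1$.
 There are continuous functions $\rho,\psi_0\geq0$, supported in the unit ball of $V$,
 with $\int\rho=1$ and $\int\psi_0\geq(1-\delta)/m$ such that
 \[
  \int_L\rho(v)\norm{Sv-y}^2\dd v\geq\norm{S|_K}_\HS^2\int_L\psi_0(v)\dd v
 \]
 for every translate $L$ of any nonzero subspace $K$ and every $y\in H$.
\end{lemma}

\begin{proof}
 Let $\phi\geq0$ be continuous with support in $[1-\delta,1]$ and put
 \[
  \rho(v)=\phi(\abs v^2)\qquad\text{and}\qquad\psi_0(v)=\frac12\int_{\abs v^2}^\infty\phi(s)\dd s,
 \]
 where $\phi$ is scaled such that $\int\rho=1$. Then $\nabla\psi_0(v)=-\rho(v)v$.
 Write $L=z+K$ with $z\perp K$ and let $(v_i)$ be an orthonormal basis of $K$.
 Integration by parts gives
 \[
  \int_L\rho(v)\scalar v{v_i}\dd v=0
  \qquad\text{and}\qquad
  \int_L\rho(v)\scalar v{v_i}\scalar v{v_j}\dd v=\delta_{ij}\int_L\psi_0.
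 \]
 The integral in the lemma therefore equals
 $\norm{S|_K}_\HS^2\int_L\psi_0+\norm{Sz-y}^2\int_L\rho$.
 For $L=V$, the second identity shows that $m\int\psi_0=\int\rho(v)\abs v^2\dd v\geq1-\delta$.
\end{proof}

We return to function values.
Let $V$ be a nonzero finite dimensional subspace of $F$, equipped with the norm of $F$,
and let $D$ be covered by finitely many sets, which we call \emph{cells}.
For a tuple $c=(c_1,\dots,c_n)$ of cells, let
\[
 K_c=\{f\in V\mid f=0\text{ on }c_1\cup\dots\cup c_n\}.
\]

\begin{lemma}
\label{lem:cells}
 If all $K_c$ are nonzero, every deterministic algorithm with $n$ function values
 is blind on $V$ for the family of these spaces. In any case,
 \[
  e^*(n)^2\geq\frac{1}{\dim V}\,\min_c\norm{T|_{K_c}}_\HS^2.
 \]
\end{lemma}

\begin{proof}
 Assign to each point of $D$ one cell that contains it.
 For $f\in V$, let $c(f)$ be the tuple of cells assigned to the nodes that the algorithm uses for $f$.
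 If $g\in K_{c(f)}$, induction over the steps shows that $f+g$ leads to the same nodes and values as $f$.
 Hence $c(f+g)=c(f)$ and $A(f+g)=A(f)$.
 The sets $f+K_{c(f)}$ thus form the required partition.

 Let $\tau$ be the minimum in the statement. We may assume that $\tau>0$ and regard $V$ as a real space.
 By Lemma~\ref{lem:radial}, we can apply Lemma~\ref{lem:finite} with $S=T$, $\psi=\tau\psi_0$
 and any $\theta<(1-\delta)\tau/\dim V$.
 Now use \eqref{eq:bakhvalov} and let $\delta$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
 By a spline we mean a univariate $C^{r-1}$ function
 that is piecewise a polynomial of degree at most $r$, with finitely many pieces.
 Splines are dense in $H^r([0,1])$ and periodic splines are dense in $H^r(\IT)$,
 as one sees by approximating the $r$-th derivative by its averages over small intervals.

 In the mixed case, let $F_0$ be the span of the tensor products of splines.
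 It is dense in $F$, and its elements are piecewise polynomials of degree at most $r$ in each variable.
 In the isotropic case, let $F_0$ be the span of the functions $g(k\cdot x)$
 with $k\in\IZ^d$ and a periodic spline $g$.
 For each $k$, the map $g\mapsto g(k\cdot x)$ is bounded from $H^r(\IT)$ to $H^r(\IT^d)$.
 The closure of $F_0$ thus contains all trigonometric polynomials and equals $F$.
 Here, the elements of $F_0$ are piecewise polynomials of total degree at most $r$.
 In both cases, the respective space of polynomials has dimension $q$.

 Let $0<s<\sigma(2qn)$. By density, there is a subspace $V\subset F_0$ of dimension $2qn$
 on which $\norm f_2\geq s\norm f_F$.
 A common refinement of the pieces of a basis gives finitely many cells
 such that the restriction of $V$ to any cell has dimension at most $q$.
 Then $\dim K_c\geq qn$ for all $c$, and Lemma~\ref{lem:cells} gives $e^*(n)^2\geq s^2/2$.
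\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:high}]
 We only use periodic functions, so the argument covers both spaces.
 Divide $[0,1]$ into $8n$ blocks, each consisting of $r$ intervals of length $1/M$, where $M=8nr$.
 The cells are the products of these intervals.
 Let $V$ be the space of all sums $\sum_{j=1}^dg_j(x_j)$,
 where each $g_j$ is a periodic spline on this grid with mean zero. Then $\dim V\leq dM$.

 Fix $n$ cells and a coordinate $j$. The cells project onto at most $n$ intervals.
 Each of the quarters $[0,\frac14]$ and $[\frac12,\frac34]$
 therefore has $n$ blocks that contain none of these intervals.
 On each of these $2n$ blocks we place the B-spline of degree $r-1$ with integral $1/n$,
 with a positive sign in the first quarter and a negative sign in the third.
 Let $s_j$ be the primitive of their sum with mean zero.
 This is a periodic spline that is constant on each of the projected intervals.
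 It is also constant on $[\frac14,\frac12]$ and on $[\frac34,1]$, with values that differ by one.
 Thus $\norm{s_j}_2^2\geq1/8$.
 Moreover, $\abs{s_j}\leq1$ and $|s_j^{(a)}|\leq8r(2M)^{a-1}$ for $1\leq a\leq r$.
 So there is some $b_r>0$ with $\norm{s_j}_2\geq b_rn^{1-r}\norm{s_j}_{(r)}$.

 The $d$ functions $x\mapsto s_j(x_j)$ are orthogonal in $L^2$ and in $F$.
 The same inequality hence holds on their span.
 All elements of the span are constant on each of the $n$ cells,
 so its intersection with $K_c$ has dimension at least $d-n\geq d/2$.
 Lemma~\ref{lem:cells} yields
 \[
  e^*(n)^2\geq\frac{d/2}{dM}\,b_r^2\,n^{2-2r}=\frac{b_r^2}{16r}\,n^{1-2r}.\qedhere
 \]
\end{proof}

For the mixed spaces, both $\sigma(n)$ and $e(n)$ are of order $n^{-r}\ln^{r(d-1)}n$,
see \cite[Examples~1 and~2]{krieg}.
Theorem~\ref{thm:lower} has the following consequence.

\begin{cor}
 For $H^r_{\rm mix}(\IT^d)$ and $H^r_{\rm mix}([0,1]^d)$ with fixed $r,d\in\IN$, we have
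 \[
  e^*(n)\asymp\esep(n)\asymp e(n)\asymp n^{-r}\ln^{r(d-1)}n,
 \]
 where the implied constants may depend on $r$ and $d$.
\end{cor}

\begin{ex}[Isotropic smoothness in high dimension]
 Let $F=H^r(\IT^d)$ with period $2\pi$ and $d>1$.
 K\"uhn, Mayer and Ullrich \cite{kmu} proved that, for $d\leq n\leq2^d$, the number $\sigma(n)$ agrees with
 \[
  \left(\frac{\log_2(1+d/\log_2n)}{\log_2n}\right)^{r/2}
 \]
 up to factors depending only on $r$.
 The same holds for $e(n)$ if $d\leq n\leq2^{d-1}$, see \cite[Example~4]{krieg}.
 For $n\geq d$, we have $q\leq(d+1)^r$ and hence $2qn\leq n^{2r+2}$.
 By Theorem~\ref{thm:lower}, the lower estimate therefore extends to $e^*(n)$
 for $d\leq n\leq2^{d-1}/q$, with a constant depending only on $r$.
 In contrast to Example~\ref{ex:high}, this preasymptotic result does not depend on measurability.
\end{ex}

\section{From Function Values to Derivatives}
\label{sec:converse}

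It remains to prove the first inequality of Theorem~\ref{thm:der}.
We have to turn an arbitrary algorithm into a method of the form \eqref{eq:der}.
We first make it linear on a finite dimensional space, at the price of reading the input on $n$ whole cells.
Then we shrink the cells to points.

The first step combines Lemma~\ref{lem:finite} with two familiar tools.
Truncated Gaussian measures were used for Monte Carlo lower bounds by Heinrich \cite{h92}.
The comparison of linear and nonlinear minimax errors through unfavorable priors
is common in statistics, see Donoho, Liu and MacGibbon \cite{dlm}.

\begin{lemma}
\label{lem:linear}
 Let $V$ and the cells be as in Lemma~\ref{lem:cells} and let $\lambda>4e^*(n)$.
 There is a random pair $(c,A)$ with finitely many values,
 where $c$ is a tuple of $n$ cells and $A:V\to L^2$ is linear and vanishes on $K_c$, such that
 \[
  \IE\norm{f-Af}_2^2\leq\lambda^2\norm f_F^2\qquad\text{for all}\quad f\in V.
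 \]
\end{lemma}

\begin{proof}
 If some $K_c$ is zero, we take $A=T|_V$. So assume that all are nonzero.
 Let $J:V\to V$ be linear and invertible,
 and let $P_c$ be the orthogonal projection onto $J^{-1}K_c$. We first show that
 \begin{equation}
 \label{eq:gauss}
  \tau=\min_c\norm{TJP_c}_\HS^2\leq16\,e^*(n)^2\norm J_\HS^2.
 \end{equation}
 To this end, regard $V$ as a real space and scale $J$ such that $\norm J_\HS^2=1/6$.
 We use Lemma~\ref{lem:finite} for $S=TJ$ and the subspaces $J^{-1}K_c$.
 Let $\gamma$ be the standard Gaussian density on $V$ and put
 \[
  w(v)=\max\{0,1-\norm{Jv}_F^2\},\qquad
  \rho=\gamma w,\qquad
  \psi_1=\frac\tau2\,\gamma\left(1-3(1-w)^2\right).
 \]
 Every real Gaussian variable $\xi$, centered or not, satisfies $\IE\xi^4\leq3(\IE\xi^2)^2$.
 By the triangle inequality in $L^2$, the squared norm $Y$ of a Gaussian vector
 thus satisfies $\IE Y^2\leq3(\IE Y)^2$.
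 For $Y=\norm{Jv}_F^2$, this gives $\int\gamma(1-w)^2\leq1/12$ and hence $\int\psi_1\geq3\tau/8$.

 Let $\IE_L$ be the expectation for the normalized restriction of $\gamma$ to a flat $L$.
 This is a standard Gaussian measure on $L$, centered at the point closest to the origin.
 For $Y=\norm{Sv-y}_2^2$, we have $\IE_LY\geq\tau$.
 With $b=\IE_L(1-w)^2$, the Cauchy--Schwarz inequality gives
 \[
  \IE_L(wY)\geq\big(1-\sqrt{3b}\,\big)\,\IE_LY\geq\frac{1-3b}{2}\,\IE_LY.
 \]
 As the left hand side is nonnegative, it is at least $\tau(1-3b)/2$.
 This is \eqref{eq:flat} for $\rho$ and $\psi_1$.

 The support of $\psi_1$ is not compact, so we cut it off.
 Note that $\psi_1\geq-\tau\gamma$, with equality outside the bounded set $\{w>0\}$.
 Let $0<\eta\leq1/2$.
 Choose a continuous function $0\leq\zeta\leq1$ with compact support
 that equals one on a ball containing $\{w>0\}$.
 If the ball is large enough, then $\IE_L(1-\zeta)\leq\eta$ for all flats that meet $\{w>0\}$,
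 since their centers are bounded.
 Put $\psi=\zeta(\psi_1-2\eta\tau\gamma)$. On these flats, we have
 \[
  \int_L\psi\leq\int_L\psi_1+\eta\tau\int_L\gamma-2\eta\tau(1-\eta)\int_L\gamma\leq\int_L\psi_1,
 \]
 and on all other flats we have $\psi\leq0$. So \eqref{eq:flat} holds for $\rho$ and $\psi$.
 Moreover, $\int\rho\leq1$ and $\int\psi\geq(3/8-2\eta)\tau$.
 By Lemma~\ref{lem:cells}, the map $v\mapsto A(Jv)$ is blind
 for every deterministic algorithm $A$ with $n$ function values,
 and $J$ maps $\{\rho>0\}$ into $F_\circ$.
 Lemma~\ref{lem:finite} and \eqref{eq:bakhvalov} yield $e^*(n)^2\geq3\tau/8$ as $\eta\to0$.
 This proves \eqref{eq:gauss}.

 We return to the field $\IK$.
 Let $\mathcal Q$ be the convex hull of the operators $(T-A)^*(T-A)$ on $V$,
 where $A$ is linear and vanishes on some $K_c$.
 It suffices to show that $\mathcal Q$ meets the open convex set
 of self-adjoint operators whose eigenvalues are less than $\lambda^2$.
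 If it does not, the separation theorem gives a positive semidefinite operator $\Sigma$ of trace one
 with $\operatorname{tr}(\Sigma Q)\geq\lambda^2$ for all $Q\in\mathcal Q$.
 For $0<\varepsilon<1$, let $J$ be the positive square root of
 $(1-\varepsilon)\Sigma+\varepsilon I/\dim V$, and let $c$ attain the minimum in \eqref{eq:gauss}.
 The map $A=TJ(I-P_c)J^{-1}$ vanishes on $K_c$ and satisfies $(T-A)J=TJP_c$. Thus
 \[
  (1-\varepsilon)\lambda^2\leq\norm{(T-A)J}_\HS^2\leq16\,e^*(n)^2,
 \]
 which is false for small $\varepsilon$.
\end{proof}

The second step is in the spirit of Peetre's theorem \cite{peetre}
that local linear operators are differential operators.

\begin{proof}[Proof of Theorem~\ref{thm:der}]
 In view of Lemma~\ref{lem:jets}, we only need to show that $\eder(n)\leq\lambda$ for every $\lambda>4e^*(n)$.

 \emph{Step 1: Local methods.}
 Let $\beta_r$ be the cardinal B-spline of degree $r$, supported on $[0,r+1]$.
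 For an integer $M>r$ and a continuous function $g$ on $\IT$, consider the spline
 \[
  t\mapsto\sum_{\nu\in\IZ}g(\nu/M)\,\beta_r(Mt-\nu).
 \]
 For $a\leq r$, its $a$-th derivative is $\sum_\nu M^a\nabla^ag(\nu/M)\beta_{r-a}(Mt-\nu)$,
 where $\nabla$ is the backward difference with step $1/M$.
 This is a convex combination of nearby difference quotients.
 Let $\Pi_M$ be the $d$-fold tensor product of this operator.
 Then $\Pi_Mf\to f$ in $F$ for smooth $f$,
 and $\norm{\Pi_Me_k}_F\leq\norm{e_k}_F$ for all $k\in\IZ^d$.

 We apply Lemma~\ref{lem:linear} to the range of $\Pi_M$,
 with the cubes of side $1/M$ as cells, and obtain a random pair $(c,A)$.
 Let $X_i^M$ be the center of $c_i$ and $B_M=A\Pi_M$.
 Then $B_Mf=0$ whenever $f$ vanishes within maximum distance $(r+2)/M$ of all $X_i^M$.
 For smooth $f$, we have
 \begin{equation}
 \label{eq:limsup}
  \limsup_{M\to\infty}\IE\norm{f-B_Mf}_2^2\leq\lambda^2\norm f_F^2.
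 \end{equation}
 We regard $B_M$ as an operator from $H^{r+1}_{\rm mix}(\IT^d)$ to $L^2$. Then
 \[
  \IE\norm{B_M}_\HS^2\leq(1+\lambda)^2\sum_{k\in\IZ^d}\frac{\norm{e_k}_{(r)}^2}{\norm{e_k}_{(r+1)}^2},
 \]
 which is finite and independent of $M$.

 \emph{Step 2: The limit.}
 The points $X_i^M$, the number $\norm{B_M}_\HS$
 and the matrix entries $\scalar{B_Me_k}{e_j}_2$ form a tight sequence of random elements
 in a countable product of Polish spaces.
 By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence
 and to another probability space on which they all converge almost surely.
 Thus $X_i^M\to X_i$, and $B_M$ converges in the weak operator topology
 to a random bounded operator $B:H^{r+1}_{\rm mix}(\IT^d)\to L^2$.
 Almost surely, $B$ annihilates all smooth functions that vanish near $X_1,\dots,X_n$.
 By weak lower semicontinuity of the norm, Fatou's lemma and \eqref{eq:limsup},
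 \begin{equation}
 \label{eq:smooth}
  \IE\norm{f-Bf}_2^2\leq\lambda^2\norm f_F^2\qquad\text{for all smooth } f.
 \end{equation}

 \emph{Step 3: The form of the limit.}
 Fix a realization. For each $g\in L^2$, the functional $f\mapsto\scalar{Bf}g_2$
 is a distribution of order at most $(r+1)d$ that is supported on the nodes.
 It is hence a linear combination of derivatives of at most this order at the nodes,
 see \cite[Theorem~2.3.4]{hormander}.
 Let $\zeta$ be a smooth function on $\IR$ with support in $[-1,1]$ that equals one near zero.
 For a node $x$ and small $\varepsilon_1,\dots,\varepsilon_d>0$, consider in local coordinates
 \[
  f_{x,\alpha}(y)=\prod_{j=1}^d\frac{(y_j-x_j)^{\alpha_j}}{\alpha_j!}\,
  \zeta\Big(\frac{y_j-x_j}{\varepsilon_j}\Big).
 \]
 Its derivative of order $\alpha$ at $x$ is one, and all its other derivatives at the nodes vanish.
 For smooth $f$, we thus have
 \[
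  Bf=\sum_{x\in\{X_1,\dots,X_n\}}\ \sum_{\norm\alpha_1\leq(r+1)d}D^\alpha f(x)\,Bf_{x,\alpha},
 \]
 and $Bf_{x,\alpha}$ does not depend on the $\varepsilon_j$ once they are small.
 As limits for $\varepsilon_1=\dots=\varepsilon_d\to0$, these coefficients are random elements of $L^2$.
 Suppose that $\alpha_j\geq r+1$ for some $j$.
 If only $\varepsilon_j$ tends to zero, then
 $\norm{f_{x,\alpha}}_{(r+1)}=O(\varepsilon_j^{\alpha_j-r-1/2})$ tends to zero as well.
 Since $B$ is bounded, we get $Bf_{x,\alpha}=0$.
 So only derivatives with $\norm\alpha_\infty\leq r$ occur.

 \emph{Step 4: Uniform nodes.}
 Let $U$ be uniformly distributed on $\IT^d$ and independent of $B$ and the nodes.
 We apply $B$ to $f(\cdot+U)$ and shift the result back.
 The new method has the uniformly distributed nodes $X_i+U$ and is of the form \eqref{eq:der}.
 It satisfies \eqref{eq:smooth}, because both norms are invariant under translations.
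 Finally, let $f\in F$ be arbitrary and let smooth functions converge to $f$ in $F$.
 Along a subsequence, their derivatives at the nodes converge almost surely to those of $f$.
 Fatou's lemma extends \eqref{eq:smooth} to $f$, and so $\eder(n)\leq\lambda$.
\end{proof}

\section{A smaller probability space}
\label{sec:interval}

One may object to the probability space of Lemma~\ref{lem:decode}
and insist that $\Omega=[0,1]$, with the Lebesgue $\sigma$-algebra and measure.
Our lower bounds are not affected by this.
For the upper bounds, the answer depends on the axioms.
Let $\operatorname{non}(\mathcal N)$ be the smallest cardinality of a set of reals that is not a null set,
and let $\operatorname{cov}(\mathcal N)$ be the smallest number of null sets that cover the real line.
These cardinals are the same for all nonzero, atomless and $\sigma$-finite Borel measures on Polish spaces.

\begin{thm}
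\label{thm:zfc}
 Consider separately measurable algorithms on $\Omega=[0,1]$.
 \begin{itemize}
  \item[(a)] Under the continuum hypothesis,
  such algorithms attain the upper bounds of Theorem~\ref{thm:high}.
  \item[(b)] If $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$,
  then for every space $F$, every such algorithm with $n$ continuous linear functionals
  has an error of at least $\sigma(2n)/\sqrt2$.
 \end{itemize}
\end{thm}

If ZFC is consistent, it remains so with either hypothesis.
The second one holds in the random real model, see Bartoszy\'nski and Judah \cite{bj}.
By Example~\ref{ex:high}, the validity of \eqref{eq:novak} for these algorithms
is thus independent of ZFC.

The proof adapts known ideas on iterated integrals of nonmeasurable functions.
Part~(a) follows Sierpi\'nski's counterexample \cite{sierpinski}.
The rule of choosing the first consistent candidate in a well-ordering
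also appears in Hardin and Taylor \cite{ht}.
Part~(b) follows the consistent Fubini theorems of Friedman \cite{friedman}
and Freiling \cite{freiling}, see also Shipman \cite{shipman}.

\begin{proof}
 (a) We realize the method $B$ and its nodes on $\Omega_0=[0,1]$
 and write $[0,1]=\{t_\xi\mid\xi<\omega_1\}$ and $F=\{f_\xi\mid\xi<\omega_1\}$,
 where $\omega_1$ is the first uncountable ordinal.
 For $t=t_\xi$, let $\varphi^t(y)=B^tf_\eta$ for the least $\eta<\xi$ with $N^tf_\eta=y$,
 and let $\varphi^t(y)=0$ if there is none.
 This map vanishes outside a countable set.
 Now fix an input $f_\zeta$.
 Discard the countably many $t_\xi$ with $\xi\leq\zeta$
 and the countably many null sets \eqref{eq:pair} of the pairs $(f_\eta,f_\zeta)$ with $\eta<\zeta$.
 For all other $t$, we have $\varphi^t(N^tf_\zeta)=B^tf_\zeta$.
 The algorithm is therefore separately measurable and has the same error as $B$.

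 (b) We may assume that $\sigma(2n)>0$.
 Let $V$ be the span of the first $2n$ singular vectors of $T$ and $V_\circ$ its unit ball.
 Take $\rho$ from Lemma~\ref{lem:radial} and put $\theta=(1-\delta)\sigma(2n)^2/2$.
 Every deterministic algorithm with $n$ functionals that is given by Borel maps satisfies
 \begin{equation}
 \label{eq:average}
  \int_V\rho(f)\norm{f-A(f)}_2^2\dd f\geq\theta.
 \end{equation}
 This is a classical average case bound, compare \cite{tww,novak}, and we recall the reason.
 After orthonormalization, we may assume that the algorithm reads the coordinates $y_1,\dots,y_n$ of $f$
 along orthonormal vectors in $V$, each a Borel function of the earlier coordinates.
 Complete these vectors to an orthonormal basis that is a Borel function of $y_1,\dots,y_n$.
 The bijection $f\mapsto(y_1,\dots,y_{2n})$ preserves the norm and, by successive conditioning,
 the standard Gaussian measure. Hence it preserves the Lebesgue measure.
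 For fixed $y_1,\dots,y_n$, the input runs through an affine subspace of dimension $n$
 on which $A$ is constant.
 Lemma~\ref{lem:radial} and Fubini's theorem give \eqref{eq:average}.

 Now let $(A^\omega)$ be separately measurable.
 By projecting its output onto $T(V_\circ)$,
 we may assume that $h(f,\omega)=\norm{f-A^\omega(f)}_2^2$ is bounded for $f\in V_\circ$,
 without increasing it there.
 Take a subset of $V$ of cardinality $\operatorname{non}(\mathcal N)$ that is not null,
 and let $Y$ be the union of its translates by a countable dense subgroup.
 Every Borel set that is disjoint from $Y$ is a null set,
 since otherwise its translates by this subgroup would cover almost all of $V$.

 For each $f\in Y\cap V_\circ$, the strong law of large numbers gives
 \[
  \lim_{m\to\infty}\frac1m\sum_{i=1}^mh(f,t_i)=\IE\,h(f,\cdot)\leq e^{\rm ran}(A)^2
 \]
 for all sequences $(t_i)$ outside a null set in $[0,1]^\IN$.
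 As $\abs Y<\operatorname{cov}(\mathcal N)$, one sequence works for all these $f$.
 For this sequence, let $\bar h(f)$ be the limit superior of the averages.
 It is a Borel function on $V_\circ$ that is at most $e^{\rm ran}(A)^2$ on $Y\cap V_\circ$
 and hence almost everywhere.
 On the other hand, \eqref{eq:average} holds for each $A^{t_i}$,
 and the reverse Fatou lemma yields $\int\rho\,\bar h\geq\theta$.
 Thus $e^{\rm ran}(A)^2\geq\theta$, and we let $\delta$ tend to zero.
\end{proof}

\end{document}
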